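# Penalized Least Squares for High Dimensional Single Index Models without Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian design, the LASSO fitted to a single index model (SIM) $Y=f(X^\top\beta_0,\varepsilon)$ is known to behave as it does in a linear model. We show that this phenomenon requires neither normality nor any property of the penalty. Suppose that fourth moments are bounded and that quadratic forms in $X$ obey a weak law of large numbers. Let $k\to\infty$ with $k\log(ep/k)=O(n)$. Then for every response and every penalty, convex or not, the minimum of penalized least squares over bounded $k$-sparse vectors is asymptotically the same as for Gaussian data with the same second moments. For isotropic designs with $k=p\asymp n$, the condition on quadratic forms is also necessary. It follows that for most sign patterns of $\beta_0$, a SIM can be replaced by a Gaussian linear model. We deduce a coupling of the two LASSO estimators when $p=O(n)$, and a sharp threshold for almost exact support recovery in the sparse regime. We also treat logistic, hinge and other convex losses. The proofs rest on a structure theorem which says that the non-Gaussian directions of the design have negligible entropy.

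## 1 Introduction

Variable selection in high dimensions is routinely carried out by penalized least squares, although the linear model is rarely believed. A standard way to describe the departure from linearity is the single index model

$$Y=f(X^\top\beta_0,\varepsilon),\qquad \varepsilon\text{ independent of }X\in\mathbb R^p,\tag{1}$$

with an unknown link $f$ and an $s$-sparse vector $\beta_0$. Given $n$ independent observations, one minimizes

$$L(b)=\frac1{2n}\sum_{i=1}^n(Y_i-X_i^\top b)^2+P(b).\tag{2}$$

Neykov, Liu and Cai (2016) proved that the LASSO, $P(b)=\lambda\|b\|_1$, recovers the support of $\beta_0$ from order $s\log(p-s)$ observations, under conditions similar to those of the linear model. Their design is Gaussian. They note that the argument depends on this, and they ask what happens for other designs, non-convex penalties and other losses. The first question is pressing, because the genomic covariates that motivate their work are discrete and dependent.

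In this paper we identify the property of the Gaussian distribution that makes least squares insensitive to the link. It is the weak law of large numbers for quadratic forms $X^\top AX$. Under this law, the joint distribution of $(X,Y)$ affects the asymptotic minimum of (2) only through its second moments. The response may depend on $X$ in any way. The penalty is an arbitrary function, so that SCAD and best subset selection are included.

The freedom in the penalty is what makes the result useful. Taking $P=\infty$ off a set shows that the minimum of (2) over any given set is the Gaussian one. Statements about the location of near-minimizers therefore transfer from the Gaussian linear model with their exact constants.

### 1.1 Overview of Related Work

The robustness of least squares to the link goes back to Brillinger (1982) and Li and Duan (1989). It rests on the linearity of $\mathbb E[X\mid X^\top\beta_0]$. Hall and Li (1993), building on Diaconis and Freedman (1984), showed that linearity holds approximately in most directions; see also Leeb (2013). These are statements about the population.

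In high dimensions, Plan and Vershynin (2016) bounded the error of the LASSO under (1). Thrampoulidis, Abbasi and Hassibi (2015) proved that its asymptotic risk equals the risk in a linear model. Both papers use Gaussian designs and convex programs. Bounds up to constants are available for elliptical and sub-Gaussian designs (Goldstein, Minsker and Wei, 2018; Genzel and Kutyniok, 2018).

For designs with independent entries, universality was established by Korada and Montanari (2011), Oymak and Tropp (2018) and Han and Shen (2023), among others. Oymak and Tropp allow arbitrary constraint sets, but their comparison is two-sided only for convex ones. Least squares with dependent entries and convex penalties is studied by Abbasi, Salehi and Hassibi (2019), Lahiry and Sur (2024), Ghane, Akhtiamov and Hassibi (2024), and Mesforush and Parhi (2026). Of these, Ghane et al. are closest to us, since they also assume concentration of quadratic forms. They impose regularity conditions on the penalty.

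Hu and Lu (2023) and Montanari and Saeed (2022) treat general losses. The latter allow non-convexity, but assume that $X^\top b$ is asymptotically normal throughout the parameter set. Surrogates that retain a non-Gaussian component are studied by Wen et al. (2025) for random features and by Zhang et al. (2026) for convex risk minimization. Our condition on quadratic forms comes from the theory of the Marchenko–Pastur law (Bai and Zhou, 2008; Yaskov, 2016). To our knowledge, no earlier result covers arbitrary penalties and responses under a necessary condition on the design.

The outline of our proof follows Oymak and Tropp: isolate a small non-Gaussian part, and apply Lindeberg's method to the rest. For independent entries the small part consists of the large coordinates of $b$. The main new step is to construct a substitute for a general design. We borrow the notion of a low-complexity gradient from Chatterjee and Dembo (2016) and Eldan (2018), and an energy increment argument from Frieze and Kannan (1999).

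### 1.2 Organization

Section 2 states the results. Section 3 proves the main theorem, and Section 4 discusses its limitations. The appendices contain auxiliary lemmas and the remaining proofs.

## 2 Main Results

### 2.1 Preliminary and Notation

Distributions, dimensions and penalties may depend on $n$, and limits are taken as $n\to\infty$. The numbers $M$ and $R$ are fixed, while $C,c>0$ denote constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, and

$$\mathcal B(k,R)=\{b:\|b\|_0\le k,\ \|b\|\le R\}.$$

The data are $n$ independent copies of $V=(X^\top,Y)^\top$. We put $\Sigma=\mathbb EXX^\top$ and $\Gamma=\mathbb EVV^\top$. The matrices with rows $X_i^\top$ and $V_i^\top$ are $\mathbb X$ and $\mathbb V$, and $\mathbf Y$ is the vector of responses.

A *penalty* is any deterministic function $P:\mathcal B(k,R)\to(-\infty,\infty]$ with finite infimum. We write $\Phi(P)$ for the infimum of (2) over $\mathcal B(k,R)$. A star marks quantities computed from Gaussian data.

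**Assumption 1 (Sample Size).** $k\le p$, $k\to\infty$ and $k\log(ep/k)=O(n)$.

**Assumption 2 (Fourth Moments).** $\mathbb E(X^\top u)^4\le M\|u\|^4$ for all $u$, and $\mathbb EY^4\le M$.

**Assumption 3 (Weak Law for Quadratic Forms).**

$$\sup\big\{\mathbb E|X^\top AX-\operatorname{tr}(A\Sigma)|:\ \|A\|\le1,\ \operatorname{rank}A\le k\big\}=o(k).$$

Assumption 1 covers the sparse regime $n\asymp s\log p$ with $k\asymp s$. It also covers $p\asymp n$ with $k=p$, where there is no sparsity constraint.

*Remark.* Assumption 3 holds whenever $\operatorname{Var}(X^\top AX)\le C\|A\|_F^2$. This includes centered laws with a bounded Poincaré constant, such as centered Lipschitz images of Gaussian vectors.

Given Assumption 2, it also holds for centered vectors made of independent blocks of size at most $m=o(k)$, with arbitrary dependence inside blocks. Indeed, the off-diagonal blocks of $A$ contribute variance $O(k)$. The diagonal blocks have nuclear norms that are at most $m$ and sum to at most $k$, so they contribute $O(mk)$.

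### 2.2 Least Squares with a General Penalty

No model for the response is assumed in this subsection.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $V^*$ be a centered Gaussian vector whose covariance $\Gamma^*$ satisfies $\|\Gamma^*-\Gamma\|\to0$. Then for every sequence of penalties,*

$$\Phi(P)-\mathbb E\Phi^*(P)\to0\quad\text{in }L^2.$$

Call $b\in\mathcal B(k,R)$ an *$\eta$-minimizer* if $L(b)\le\Phi(P)+\eta$.

**Corollary 2.** *In the setting of Theorem 1, fix $\eta>0$ and let $\mathcal A_n$ be any sets. Suppose that all $\eta$-minimizers for the Gaussian data lie in $\mathcal A_n$ with probability tending to one. Then the same holds for all $\eta/2$-minimizers for the original data. The roles of the two data sets may be exchanged.*

To see this, apply Theorem 1 to both data sets, once with $P$ and once with the penalty that equals $\infty$ on $\mathcal A_n$ and $P$ elsewhere.

The next result shows that Assumption 3 cannot be weakened, even for ridge regression with a pure noise response.

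**Proposition 3.** *Let $k=p\asymp n$ and $\Sigma=I$, and let Assumption 2 hold. Let $Y\sim\mathcal N(0,1)$ be independent of $X$. Suppose that the conclusion of Theorem 1 holds, with $R=1$, for all penalties that equal $\lambda\|b\|^2/2$ on a subspace and $\infty$ elsewhere. Then Assumption 3 holds.*

Thus, in this regime, universality for ridge penalties is equivalent to universality for all penalties and all responses.

### 2.3 Single Index Models

**Assumption 4 (Index and Link).** Model (1) holds with $\mathbb EX=0$, and:

- The support $S$ of $\beta_0$ has size $s\le k$, with $s\to\infty$. Assumption 3 holds with $s$ in place of $k$.
- $\beta_{0j}=\omega_j\mu_j$ for $j\in S$, where $\omega\in\{\pm1\}^S$, $0<\mu_j\le M/\sqrt s$ and $\sum_j\mu_j^2\Sigma_{jj}=1$.
- The link and the law of $\varepsilon$ do not depend on $n$. For almost every $t$, the function $f(\cdot,\varepsilon)$ is almost surely continuous at $t$.

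Discontinuous links such as $f(t,\varepsilon)=\operatorname{sign}(t)$ are allowed. With $Z\sim\mathcal N(0,1)$ independent of $\varepsilon$, put

$$c_0=\mathbb E[Zf(Z,\varepsilon)],\qquad \xi^2=\mathbb E\{f(Z,\varepsilon)-c_0Z\}^2 .$$

The comparison model is

$$Y^*=c_0X^{*\top}\beta_0+\xi N,\qquad X^*\sim\mathcal N(0,\Sigma),\quad N\sim\mathcal N(0,1)\text{ independent}.\tag{3}$$

A statement holds *for most sign patterns* if there are sets $\Omega_n\subset\{\pm1\}^S$ with $2^{-s}|\Omega_n|\to1$ such that it holds along every sequence $\omega\in\Omega_n$.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold, the second for every $\omega$. Then for most sign patterns, Theorem 1 and Corollary 2 apply with the Gaussian data drawn from (3). The sets $\Omega_n$ do not depend on the link, and the penalty may depend on $\beta_0$.*

For the LASSO we can remove the constraint $b\in\mathcal B(k,R)$ and describe the estimator itself. Let $\widehat\beta$ be any minimizer of (2) over $\mathbb R^p$ with $P=\lambda\|\cdot\|_1$, and let $\widehat\beta^*$ be its counterpart under (3).

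**Theorem 5.** *In the setting of Theorem 4, let $\xi>0$. The following hold for most sign patterns.*

*i. Suppose that $p=O(n)$, $\lambda_{\min}(\Sigma)\ge1/M$ and $\lambda\asymp n^{-1/2}$. Then the two estimators can be coupled so that $\|\widehat\beta-\widehat\beta^*\|\to0$ in probability.*

*ii. Suppose that $\Sigma=I$, $\|X^\top u\|_{\psi_2}\le M\|u\|$ for all $u$, and $\mu_j=1/\sqrt s$. Let*

$$\frac ps\to\infty,\qquad \frac{n}{s\log(p/s)}\to\alpha\in(0,\infty),\qquad \lambda=\frac t{\sqrt s}\ \text{ with fixed }0<t<|c_0|.$$

*If $\alpha>2(1+\xi^2/t^2)$, the sign vectors of $\widehat\beta$ and $c_0\beta_0$ differ in $o_P(s)$ coordinates. If $\alpha<2(1+\xi^2/t^2)$, then with probability tending to one $\widehat\beta$ selects at least $cs$ variables outside $S$.*

By part i, the exact risk formulas of the Gaussian linear model (Celentano, Montanari and Wei, 2023) remain valid under (1). By part ii, the critical rescaled sample size over this range of $\lambda$ is $2(1+\xi^2/c_0^2)$ for every design in the class.

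*Remark.* Exact recovery is not universal under our assumptions. Let $X_S\sim\mathcal N(0,I)$, $\mu_j=1/\sqrt s$ and $Y=X^\top\beta_0+(X^\top\beta_0)^2$. Add the inactive covariate $(\|X_S\|^2-s)/\sqrt{2s}$. The design is isotropic and satisfies Assumptions 2 and 3. For every sign pattern this covariate has covariance $\sqrt{2/s}$ with $Y$, against $\pm1/\sqrt s$ for the active ones. It therefore enters the population LASSO path first.

#### 2.3.1 Other Loss Functions

Theorem 1 is special to squared error. For absolute error, a penalty that is finite at only one point $b$ gives the limit $\mathbb E|Y-X^\top b|$, which is not a function of $\Gamma$. For a SIM with generic signs, however, the design can still be replaced by a Gaussian one.

Let $\rho(y,t)\ge0$ be a fixed loss, convex in $t$, such that for $y,y'$ in the range of $f$,

$$|\rho(y,t)-\rho(y',t')|\le M|t-t'|+M(1+|t|)|y-y'|.$$

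The logistic, hinge, Huber and quantile losses are examples.

**Theorem 6.** *In the setting of Theorem 4, suppose that $s\asymp p\asymp n$, $\lambda_{\min}(\Sigma)\ge1/M$, $|f(t,\varepsilon)|\le M(1+|t|+|\varepsilon|)$ and $\mathbb E\varepsilon^4<\infty$. Let $P:\mathbb R^p\to\mathbb R$ be even and not depend on $\omega$, with $P-\|\cdot\|^2/M$ convex. Let*

$$\widehat\beta=\arg\min_b\ \frac1n\sum_{i=1}^n\rho(Y_i,X_i^\top b)+P(b),$$

*and let $\widehat\beta^*$ be the same estimator under (1) with design $\mathcal N(0,\Sigma)$. For most sign patterns, the two can be coupled so that $\|\widehat\beta-\widehat\beta^*\|\to0$ in probability.*

## 3 Proof of Theorem 1

We divide the parameter set into $e^{o(n)}$ cells. On each cell, the data are Gaussian apart from a few linear functionals. Squared error does not see the law of these functionals, and a union bound combines the cells.

### 3.1 Reductions

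Put $d=p+1$ and $u=(-b^\top,1)^\top$, so that the loss is $\|\mathbb Vu\|^2/2n$. We regard $P$ as a function on $\mathcal T=\mathcal B(2k,R+1)\subset\mathbb R^d$, extended by $\infty$, and normalize $\inf P=0$. By Lemma 11 in Appendix A, $\operatorname{Var}\Phi\to0$. It remains to show that $\mathbb E\Phi-\mathbb E\Phi^*\to0$.

The coordinate $Y$ changes a quadratic form of bounded norm by $O(1)$ in $L^1$. A matrix of rank at most $Kk$ is a sum of $\lceil K\rceil$ matrices of rank at most $k$ and no larger norm. Hence there is $\delta_n\to0$, with $\delta_n\ge1/k$, such that

$$\mathbb E\langle V,u\rangle^4\le C\|u\|^4,\qquad \mathbb E|V^\top AV-\operatorname{tr}(A\Gamma)|\le C_Kk\delta_n\|A\|\quad\text{if }\operatorname{rank}A\le Kk.\tag{4}$$

Since $P\ge0$, the minima for two data matrices satisfy

$$|\sqrt\Phi-\sqrt{\Phi'}|\le n^{-1/2}\sup_{u\in\mathcal T}\big|\|\mathbb Vu\|-\|\mathbb V'u\|\big|.\tag{5}$$

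Both minima have bounded mean. So $|\mathbb E\Phi-\mathbb E\Phi'|$ is at most $C$ times the $L^2$ norm of the right side.

Fix $\eta\in(0,1)$. Add independent centered Gaussian noise of covariance $\eta I$ to $V$, and of covariance $\eta I+\Gamma-\Gamma^*$ to $V^*$. This preserves (4), after enlarging $\delta_n$. The Gaussian width of $\mathcal T$ is $O(\sqrt n)$. By Chevet's inequality (Vershynin, 2018) and Gaussian concentration, the right side of (5) is then $O(\sqrt\eta)$ in $L^2$. Since $\eta$ is arbitrary, we may assume that

$$\Gamma^*=\Gamma,\qquad cI\preceq\Gamma\preceq CI.$$

### 3.2 Counting the Non-Gaussian Directions

Define

$$\chi(u)=\exp(u^\top\Gamma u/2)\,\mathbb E\exp(i\langle V,u\rangle).$$

For Gaussian $V$ this function is constant, so $\nabla\chi$ records the directions in which normality fails. We show that $\nabla\chi$ takes few essentially different values. Lemmas 7 and 8 use only (4).

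**Lemma 7.** *Fix $K$ and $L$. On the ball $\|u\|\le L$, the norms $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ are bounded. For every set $J$ of at most $Kk$ coordinates,*

$$\sum_{j\in J}\|\partial_j\nabla\chi(u)\|^2+\Big\|\sum_{j\in J}\partial_j^2\nabla\chi(u)\Big\|\le C\sqrt{k\delta_n|J|}.$$

*Proof.* Let $\sigma=\exp(u^\top\Gamma u/2+i\langle V,u\rangle)$ and $\widetilde V=iV+\Gamma u$. Then $|\sigma|\le C$, and

$$\nabla\chi=\mathbb E[\sigma\widetilde V],\qquad \nabla^2\chi=\mathbb E[\sigma(\widetilde V\widetilde V^\top+\Gamma)].$$

Both are bounded by (4). Moreover, $\nabla^2\chi$ equals $-\mathbb E[\sigma(VV^\top-\Gamma)]$ plus three matrices of rank one and bounded norm.

Let $H$ be the real or imaginary part of $\mathbb E[\sigma(VV^\top-\Gamma)]$, and let $I_J$ be the coordinate projection. Applying (4) to $A=I_JH$ gives

$$\sum_{j\in J}\|He_j\|^2=\operatorname{tr}(HA)\le Ck\delta_n.$$

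The same sum is at most $C|J|$. Taking the geometric mean bounds the first term of the lemma.

For a unit vector $a$,

$$\sum_{j\in J}\partial_j^2\langle a,\nabla\chi\rangle=\mathbb E\Big[\sigma\Big\{\langle a,\widetilde V\rangle\sum_{j\in J}(\widetilde V_j^2+\Gamma_{jj})+2\langle I_J\Gamma a,\widetilde V\rangle\Big\}\Big].$$

Put $Q=\sum_{j\in J}(V_j^2-\Gamma_{jj})$. The inner sum equals $-Q$ plus a variable bounded in $L^4$. By Hölder's inequality, the expression is at most $C(1+\|Q\|_{L^{4/3}})$ in modulus. Finally,

$$\|Q\|_{L^{4/3}}^2\le\|Q\|_{L^1}\|Q\|_{L^2}\le Ck\delta_n|J|.\qquad\square$$

The next lemma says that random rounding hardly changes $\nabla\chi$, even when it moves the argument by a large constant distance.

**Lemma 8.** *Fix $K$. Let $U$ have independent coordinates and mean $u$, with $\|u\|\le K$. Suppose that at most $Kk$ coordinates are non-constant, and that each of these takes two values at distance at most $K/\sqrt k$. Then $\|\nabla\chi(U)-\nabla\chi(u)\|\to0$ in probability, uniformly over such $U$.*

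*Proof.* In each non-constant coordinate, run an independent Brownian motion from $u_j$ until it hits one of the two values of $U_j$. This gives a martingale $U_t$ whose limit has the law of $U$. Let $J_t$ be the set of coordinates still moving at time $t$. The exit time from an interval of length at most $K/\sqrt k$ exceeds $t$ with probability at most $2e^{-ckt}$. Hence

$$\int_0^\infty\mathbb E\sqrt{|J_t|}\,dt\le\int_0^\infty\sqrt{2Kk}\,e^{-ckt/2}\,dt\le C/\sqrt k.$$

Stop the process if it leaves the ball of radius $L>K$. Since $\mathbb E\|U-u\|^2\le K^3$, Doob's inequality bounds the probability of this event by $K^3/(L-K)^2$.

Apply Itô's formula to $\nabla\chi$ along the stopped process. By Lemma 7, the second moment of the martingale term and the first moment of the drift are both at most

$$C_L\int_0^\infty\mathbb E\sqrt{k\delta_n|J_t|}\,dt\le C_L'\sqrt{\delta_n}.$$

Let $n\to\infty$ and then $L\to\infty$. $\square$

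**Lemma 9.** *Fix $L\ge1$, $D$ and $\epsilon>0$. For a subspace $E$ of dimension at most $D$, let*

$$\mathcal W_E=\{v+w:\ v\in E,\ \|v\|\le L,\ w\in\mathcal B(Lk,L)\}.$$

*Then $\nabla\chi(\mathcal W_E)$ has an $\epsilon$-net of cardinality $e^{o(n)}$, uniformly in $E$.*

*Proof.* Since $\nabla\chi$ is Lipschitz on bounded sets, a bounded number of values of $v$ suffices. Fix one of them, and fix a large $K$.

Given $w$, round its coordinates independently and without bias to neighboring points of $(K/\sqrt k)\mathbb Z$. Call the result $W$. Zero coordinates stay zero and no sign is reversed, so

$$\mathbb E\|W\|_1=\|w\|_1\le L^{3/2}\sqrt k.$$

By Markov's inequality and Lemma 8, for large $n$ some outcome satisfies both

$$\|W\|_1\le2L^{3/2}\sqrt k\quad\text{and}\quad\|\nabla\chi(v+W)-\nabla\chi(v+w)\|\le\epsilon/4.$$

Such grid points correspond to integer vectors of $\ell_1$ norm at most $r=\lceil2L^{3/2}k/K\rceil$. Their number is at most

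$$\binom{2d+r}{r}\le\exp\Big\{C_L\frac{\log K}{K}\,k\log(ed/k)\Big\}.$$

By Assumption 1, the exponent is an arbitrarily small multiple of $n$ when $K$ is large. $\square$

For two sequences of processes on the same index sets, write $(\zeta_u)\approx(\zeta'_u)$ if, for every fixed $m$ and bounded continuous $\psi$,

$$\sup_{u^1,\dots,u^m}\big|\mathbb E\psi(\zeta_{u^1},\dots,\zeta_{u^m})-\mathbb E\psi(\zeta'_{u^1},\dots,\zeta'_{u^m})\big|\to0.$$

Let $\Pi_E$ be the projection onto $E$ that is orthogonal for the inner product $u^\top\Gamma v$. With $G\sim\mathcal N(0,\Gamma)$ independent of $V$, define $V^E$ by

$$\langle V^E,u\rangle=\langle V,\Pi_Eu\rangle+\langle G,u-\Pi_Eu\rangle .$$

**Proposition 10 (Structure Theorem).** *The set $\mathcal T$ can be partitioned into $e^{o(n)}$ cells $\mathcal C_E$, indexed by subspaces of dimension at most $\log n$, such that uniformly over the cells,*

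$$(\langle V,u\rangle)_{u\in\mathcal C_E}\approx(\langle V^E,u\rangle)_{u\in\mathcal C_E}.$$

*Proof.* Fix $m$, and consider vectors $w=\sum_{l\le m}t_lu^l$ with $u^l\in\mathcal T$ and $|t_l|\le m$. Choose $L=L(m)$ so that the segment from $\Pi_Ew$ to $w$ lies in $\mathcal W_E$, for all such $w$ and all $E$. Fix $\epsilon>0$. Let $\mathcal D_E$ consist of the real and imaginary parts of a smallest $\epsilon$-net of $\nabla\chi(\mathcal W_E)$. Its elements have norm at most $C_m$, whatever $E$ is.

Given $u\in\mathcal T$, start from $E=\{0\}$. If some $a\in\mathcal D_E$ has $|\langle a,u-\Pi_Eu\rangle|>\epsilon$, enlarge $E$ by the vector $\Gamma^{-1}a$ and repeat. Each step increases $(\Pi_Eu)^\top\Gamma\,\Pi_Eu$ by at least

$$\epsilon^2/(a^\top\Gamma^{-1}a)\ge c_m\epsilon^2.$$

The procedure therefore stops after a bounded number of steps. Assign $u$ to the cell of the final subspace. By Lemma 9 there are $e^{o(n)}$ choices at each step, and hence $e^{o(n)}$ cells.

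If $u\in\mathcal C_E$, then $|\langle\nabla\chi(z),u-\Pi_Eu\rangle|\le C\epsilon$ for all $z\in\mathcal W_E$. When all the $u^l$ lie in $\mathcal C_E$, integration along the segment gives

$$|\chi(w)-\chi(\Pi_Ew)|\le Cm^2\epsilon.$$

The characteristic functions of $V$ and $V^E$ at $w$ are $\chi(w)e^{-w^\top\Gamma w/2}$ and $\chi(\Pi_Ew)e^{-w^\top\Gamma w/2}$. Taking $\epsilon=m^{-3}$, they differ by at most $C/m$.

Now let $m\to\infty$ sufficiently slowly with $n$. The finite-dimensional laws are tight, so Lévy's continuity theorem completes the proof. $\square$

### 3.3 Comparing the Minima

Write $\Phi(\mathcal A)$ for the infimum of the objective over $\mathcal A$.

For $\epsilon>0$, split $\{P<\infty\}$ into at most $e^{C_\epsilon n}$ pieces of diameter at most $\epsilon$. In each piece choose a point at which $P$ is within $\epsilon$ of its infimum on that piece. Call the resulting set $\mathcal N$. Every $u$ with $P(u)<\infty$ then has a companion $u'\in\mathcal N$ with

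$$\|u-u'\|\le\epsilon,\qquad P(u')\le P(u)+\epsilon.\tag{6}$$

Put $\mathcal N_E=\mathcal N\cap\mathcal C_E$, discarding empty sets.

**Step 1: reduction to one cell.** We claim that for every $\eta>0$, all small $\epsilon$ and all large $n$,

$$\min_E\mathbb E\Phi(\mathcal N_E)-\eta\le\mathbb E\Phi\le\min_E\mathbb E\Phi(\mathcal N_E).\tag{7}$$

The upper bound is immediate. For the lower bound, fix a small $\theta>0$ and take $\epsilon\le\theta$ as in Lemma 13.

Let $u$ be a $\theta$-minimizer, with companion $u'$. With probability tending to one, $\|\mathbb Vu\|^2\le Cn$, and there is a set $I$ of $n-\lfloor\theta n\rfloor$ rows on which $|\langle V_i,u-u'\rangle|\le\theta$. Let $\Phi_I$ denote the minimum computed from the rows in $I$, still normalized by $n$. Then

$$\Phi\ge\min_I\min_E\Phi_I(\mathcal N_E)-C\theta.$$

There are at most $\exp\{n\theta\log(e/\theta)+o(n)\}$ pairs $(I,E)$. By Lemma 11 and a union bound, with probability tending to one all of them satisfy

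$$\Phi_I(\mathcal N_E)\ge\mathbb E\Phi(\mathcal N_E)-C\theta-C\sqrt{\theta\log(e/\theta)}.$$

Since $\Phi-\mathbb E\Phi\to0$ in probability, (7) follows. The same argument proves (7) for $\Phi^*$, with the same sets $\mathcal N_E$.

**Step 2: replacing $V$ by $V^E$.** Let $\Phi^E$ be the minimum computed from $n$ copies of $V^E$. Proposition 10 and Lemma 12 give

$$\max_E|\mathbb E\Phi(\mathcal N_E)-\mathbb E\Phi^E(\mathcal N_E)|\to0.$$

**Step 3: removing the non-Gaussian part.** Let $a_1,\dots,a_r$ be a $\Gamma$-orthonormal basis of $E$, and let $\gamma(u)$ be the coordinates of $\Pi_Eu$ in it. Put $F=(\langle V_i,a_l\rangle)_{i,l}$ and $F^*=(\langle G_i,a_l\rangle)_{i,l}$. Then

$$\mathbb V^Eu=F\gamma(u)+\mathbb G^\perp u,\qquad \mathbb G^\perp=\mathbb G(I-\Pi_E).$$

The matrix $\mathbb G^\perp$ is independent of $(F,F^*)$. Its law is invariant under orthogonal maps acting on the left.

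By (4), $\mathbb E\|F^\top F/n-I\|_F^2\le Cr^2/n$, and the same holds for $F^*$. Polar decomposition gives an orthogonal matrix $O$, depending only on $(F,F^*)$, with

$$\mathbb E\|OF-F^*\|^2/n\le Cr^2/n.$$

Define $\mathbb V'u=F^*\gamma(u)+O\mathbb G^\perp u$. The matrix $\mathbb V'$ has independent $\mathcal N(0,\Gamma)$ rows, and for $u\in\mathcal T$,

$$\big|\|\mathbb V^Eu\|-\|\mathbb V'u\|\big|\le\|O\mathbb V^Eu-\mathbb V'u\|\le C\|OF-F^*\|.$$

Apply (5) on $\mathcal N_E$, after subtracting the minimum of $P$ there. Since $r\le\log n$,

$$\max_E|\mathbb E\Phi^E(\mathcal N_E)-\mathbb E\Phi^*(\mathcal N_E)|\to0.$$

The three steps give $\limsup|\mathbb E\Phi-\mathbb E\Phi^*|\le\eta$ for every $\eta>0$. This proves Theorem 1. $\square$

## 4 Discussion

The robustness of penalized least squares to the link has two separate sources. First, the asymptotic minimum depends only on second moments, for every response. Second, in a SIM these moments are those of a linear model for most sign patterns. Both follow from the weak law for quadratic forms, through Lemma 8.

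The results have limitations. They give no rate of convergence, and they concern global minimizers, which may be hard to compute for non-convex penalties. They do not control each individual selection decision, and the remark after Theorem 5 shows that this needs further assumptions. We have proved necessity of Assumption 3 only for isotropic designs with $p\asymp n$. Finally, Theorem 6 requires strong convexity and $s\asymp n$. Extending it to the regime $n\asymp s\log p$ is a natural next problem.

## Appendix A. Auxiliary Lemmas

In the next two lemmas, $\ell_1,\dots,\ell_n$ are independent copies of a nonnegative random function $\ell$ with $\sup_u\mathbb E\ell(u)^2\le C$. We put $\Phi=\inf_u\{n^{-1}\sum_i\ell_i(u)+P(u)\}$.

**Lemma 11.** *We have $\operatorname{Var}\Phi\le C/n$ and $\mathbb P(\Phi\le\mathbb E\Phi-t)\le e^{-nt^2/2C}$. Deleting $m$ specified terms preserves these bounds and lowers $\mathbb E\Phi$ by at most $\sqrt C\,m/n$.*

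*Proof.* Let $\Delta_i\ge0$ be the decrease in $n\Phi$ when $\ell_i$ is deleted. Evaluating the objective at near-minimizers of the reduced problem gives $\mathbb E[\Delta_i^2\mid\ell_j,\ j\ne i]\le C$. Iterating proves the claim about deletion.

The Doob martingale of $n\Phi$ has increments $\zeta_i-\mathbb E[\zeta_i\mid\ell_1,\dots,\ell_{i-1}]$, where $\zeta_i=\mathbb E[\Delta_i\mid\ell_1,\dots,\ell_i]$. Each $\zeta_i$ is nonnegative, with conditional second moment at most $C$. This gives the variance bound.

For $\zeta\ge0$ and $\tau\ge0$ we have $\mathbb Ee^{-\tau(\zeta-\mathbb E\zeta)}\le e^{\tau^2\mathbb E\zeta^2/2}$. The tail bound follows by Chernoff's method. $\square$

The following form of Lindeberg's method is close to that of Montanari and Saeed (2022).

**Lemma 12.** *Suppose that $\ell$ and $\ell'$ both satisfy the conditions above, on a set of at most $e^{Cn}$ points, and that $(\ell(u))\approx(\ell'(u))$. Then $\mathbb E\Phi-\mathbb E\Phi'\to0$, uniformly in $P$.*

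*Proof.* Fix $\tau>0$. The minimum $\Phi$ is within $C/\tau$ of

$$-\frac1{\tau n}\log\sum_u\exp\Big\{-\tau\sum_i\ell_i(u)-\tau nP(u)\Big\}.$$

Replace the $\ell_i$ by the $\ell_i'$ one at a time, conditioning on the other terms. It suffices to show that $\mathbb E\log T-\mathbb E\log T'\to0$ uniformly over probability vectors $\pi$, where

$$T=\sum_u\pi_ue^{-\tau\ell(u)},\qquad T'=\sum_u\pi_ue^{-\tau\ell'(u)}.$$

By hypothesis, $\mathbb ET^m-\mathbb ET'^m\to0$ uniformly for each $m$. Both variables lie in $[0,1]$. By Weierstrass approximation, the same convergence holds for $\max(\log T,-K)$ with $K$ fixed. Jensen's inequality gives $0\le-\log T\le\tau\sum_u\pi_u\ell(u)$, which is bounded in $L^2$. Let $K\to\infty$ and then $\tau\to\infty$. $\square$

**Lemma 13.** *Under Assumptions 1 and 2, for every $\theta>0$ there is $\epsilon>0$ with the following property. With probability tending to one, every $v\in\mathcal B(4k,\epsilon)$ satisfies $\#\{i:|\langle V_i,v\rangle|>\theta\}\le\theta n$.*

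*Proof.* For a coordinate set $J$, symmetrization and contraction give

$$\mathbb E\sup_{\|v\|\le1,\ \operatorname{supp}v\subset J}\ \sum_i|\langle V_i,v\rangle|\le C\big(n+\sqrt{n|J|}\big).\tag{8}$$

Take $|J|=\min(4k,d)$. Let $Z_J$ be the supremum of $\sum_i\min(|\langle V_i,v\rangle|/\theta,1)$ over $v$ supported in $J$ with $\|v\|\le\epsilon$. Then $\mathbb EZ_J\le C\epsilon n/\theta$.

A supremum of sums of independent $[0,1]$-valued functions is self-bounding. It therefore satisfies $\mathbb P(Z\ge t)\le(e\,\mathbb EZ/t)^t$ for $t\ge\mathbb EZ$ (Boucheron, Lugosi and Massart, 2013, Chapter 6). So $\mathbb P(Z_J\ge\theta n)\le(C\epsilon/\theta^2)^{\theta n}$. There are at most $e^{Cn}$ sets $J$, and the result follows for small $\epsilon$. $\square$

For model (3), let $g\sim\mathcal N(0,I_p)$ and $v=\Sigma^{1/2}(b-c_0\beta_0)$. Define

$$a(b)=\sqrt{\xi^2+\|v\|^2}-\langle g,v\rangle/\sqrt n,\qquad \Psi(P)=\min_b\big\{\tfrac12a(b)_+^2+P(b)\big\}.$$

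**Lemma 14 (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015).** *Let both minima be taken over a compact subset of the ball of radius $R$, on which $P$ is continuous. Then $\mathbb E\Phi^*(P)\ge\mathbb E\Psi(P)-o(1)$. If the set and $P$ are convex, then $\mathbb E\Phi^*(P)=\mathbb E\Psi(P)+o(1)$.*

This is the Gaussian min-max theorem applied to $\|z\|^2/2=\max_w\{\langle w,z\rangle-\|w\|^2/2\}$. Its tail comparisons become comparisons of means because both minima concentrate. For $\Phi^*$ this is Lemma 11. For $\Psi$, note that $\sqrt{\Psi-\inf P}$ is a $C/\sqrt n$-Lipschitz function of $g$.

## Appendix B. Necessity

*Proof of Proposition 3.* We adapt the argument of Yaskov (2016). Fix a sequence of subspaces, of dimensions $r$. Let $x_i\in\mathbb R^r$ be the coordinates of the projection of $X_i$ in an orthonormal basis. Put $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$, and let $\widehat\Sigma_-$ omit the first term.

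Fix $\lambda\ge4$, so that the constraint $\|b\|\le1$ is inactive with probability tending to one. Set

$$Z=n^{-1}x_1^\top(\widehat\Sigma_-+\lambda I)^{-1}x_1.$$

The ridge formula gives $2\mathbb E\Phi=m+o(1)$, where

$$m=1-n^{-1}\mathbb E\operatorname{tr}\{\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1}\}=\mathbb E\frac1{1+Z}=1-\frac rn+\lambda\mathbb EZ+O(1/n).$$

The last two equalities use the Sherman–Morrison formula. By hypothesis $m$, and hence $\mathbb EZ$, agrees with its Gaussian value up to $o(1)$.

For Gaussian data $Z-\mathbb EZ\to0$ in probability, by the variance formula for quadratic forms and the Efron–Stein inequality for the resolvent trace. Thus $m(1+\mathbb EZ)\to1$ for both designs. It follows that

$$\mathbb E\frac{(Z-\mathbb EZ)^2}{1+Z}=(1+\mathbb EZ)\{m(1+\mathbb EZ)-1\}\to0.$$

By Cauchy–Schwarz, $\mathbb E|Z-\mathbb EZ|\to0$.

The variable $\|x_1\|^2/n-\lambda Z$ is nonnegative. Its mean is $1-m+o(1)$, and $1-m\le\mathbb EZ\le r/(n\lambda)$. Letting $\lambda\to\infty$ gives $\mathbb E|\|x_1\|^2-r|=o(n)$.

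This proves Assumption 3 uniformly over orthogonal projections $\Pi$. Only the symmetric part of $A$ matters, and every symmetric contraction is a convex combination of matrices $2\Pi-I$. The general case follows. $\square$

## Appendix C. Second Moments of a Single Index Model

*Proof of Theorem 4.* Splitting a matrix into pieces of rank at most $s$ shows that Assumption 3 holds for $k$. It remains to compare second moments, which is a result of Hall–Li type.

Define $\chi$ from $X$ and $\Sigma$, so that $\nabla\chi(0)=0$. Let $\omega$ be uniform. Lemma 8, with $s$ in place of $k$, $u=0$ and $U=t\beta_0$, gives $\nabla\chi(t\beta_0)\to0$ in probability for each $t$. Also, $\beta_0^\top\Sigma\beta_0$ has mean one and variance $O(1/s)$.

Since $\nabla\chi$ is Lipschitz on bounded sets, there are sets $\Omega_n$ of probability tending to one on which, uniformly,

$$\beta_0^\top\Sigma\beta_0\to1,\qquad \sup_{|t|\le T}\|\nabla\chi(t\beta_0)\|\to0\quad\text{for every }T.$$

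Fix $\omega\in\Omega_n$. Then $\chi(t\beta_0)\to1$, so $Z_n=X^\top\beta_0$ converges in law to $\mathcal N(0,1)$.

For any unit vectors $a_n$, put $a_n'=a_n-(a_n^\top\Sigma\beta_0)\beta_0$ and $W_n=X^\top a_n'$. Since $a_n'^\top\Sigma\beta_0\to0$, the formula for $\langle a_n',\nabla\chi(t\beta_0)\rangle$ gives $\mathbb E[W_ne^{itZ_n}]\to0$. Every subsequential limit $(W,Z)$ therefore satisfies $\mathbb E[W\mid Z]=0$.

The continuity of the link and the fourth moment bounds now give

$$\mathbb E[W_nY]\to0,\qquad \mathbb E[Z_nY]\to c_0,\qquad \mathbb EY^2\to c_0^2+\xi^2.$$

As $a_n$ is arbitrary, $\|\mathbb E[XY]-c_0\Sigma\beta_0\|\to0$. Hence $\Gamma$ is within $o(1)$ of the covariance of model (3). $\square$

## Appendix D. The LASSO

*Proof of Theorem 5, part i.* The stability argument follows the approach of Miolane and Montanari (2021). Take $k=p$ and $P=\lambda\|\cdot\|_1$. Let $\widetilde b$ attain $\Psi(P)$ on the ball of radius $R$, and put $r=a(\widetilde b)_+$. The bounds on $\widetilde b$ below hold with probability tending to one.

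Clip the coordinates of $\Sigma^{1/2}g$ at a large constant. The remainder has norm at most $\eta\sqrt n$, with $\eta$ as small as we wish. Thus, for all $b$,

$$\langle g,v\rangle/\sqrt n\le C_\eta\lambda\|b\|_1+\eta\|b\|+o_P(1).\tag{9}$$

Comparison with $b=0$ gives $r\le C$ and $\lambda\|\widetilde b\|_1\le C$. Then (9) with small $\eta$ gives $\|\widetilde b\|\le R_0$, where $R_0$ does not depend on $R$. Take $R=R_0+1$.

By first-order optimality, $\widetilde b$ also minimizes $ra(b)+P(b)$. Comparing again with zero gives $\lambda\|\widetilde b\|_1\le Cr$. Now (9) yields

$$r\ge\xi-CC_\eta r-\eta R_0-o_P(1),$$

so $r\ge c$. The function $ra+P$ is therefore strongly convex on the ball. Since $a_+^2/2\ge ra-r^2/2$, we obtain

$$\tfrac12a(b)_+^2+P(b)\ge\Psi(P)+c\|b-\widetilde b\|^2.$$

For any sequence of 1-Lipschitz functions $\psi$ and any fixed $\tau\in\mathbb R$, it follows that

$$\mathbb E\Psi(P+\tau\psi)\ge\mathbb E\Psi(P)+\tau\mathbb E\psi(\widetilde b)-C\tau^2-o(1).$$

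By Theorem 4 and Lemma 14, every minimizer $\widehat b$ of (2) on the ball satisfies

$$\tau\psi(\widehat b)\ge\Phi(P+\tau\psi)-\Phi(P)\ge\tau\mathbb E\psi(\widetilde b)-C\tau^2-o_P(1).\tag{10}$$

Taking small $\tau$ of both signs gives $\psi(\widehat b)-\mathbb E\psi(\widetilde b)\to0$ in probability.

The choice $\psi=\|\cdot\|$ shows that all these minimizers are interior. By convexity, they are exactly the LASSO solutions. The same conclusions hold under (3). Since the sequence $\psi$ is arbitrary, Kantorovich–Rubinstein duality for the metric $\min(\|b-b'\|,1)$ gives the coupling. $\square$

*Proof of Theorem 5, part ii.* We may assume $c_0>0$. Take $k=3s$ and $R=c_0+1$. Put

$$r=\sqrt{\xi^2+t^2},\qquad \bar b=(c_0-t)\beta_0,\qquad \bar\Phi=\tfrac12r^2+t(c_0-t),\qquad \kappa=t-r\sqrt{2/\alpha}.$$

The two cases of the theorem are $\kappa>0$ and $\kappa<0$. The law of large numbers gives $L(\bar b)=\bar\Phi+o_P(1)$. For sub-Gaussian designs, with probability tending to one, $\|\mathbb Xw\|^2\le Cn\|w\|^2$ for all $3s$-sparse $w$ (Vershynin, 2018).

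Clip $g_{S^c}$ at $\sqrt{2\log(p/s)}$. The remainder and $g_S$ have expected squared norm $O(s)=o(n)$. Hence, uniformly on $\mathcal B(k,R)$,

$$\langle g,v\rangle/\sqrt n\le\sqrt{2/\alpha}\,\|b_{S^c}\|_1/\sqrt s+o_P(1).$$

We also have $a_+^2/2\ge ra-r^2/2$ and $\lambda\|b_S\|_1\ge t\langle\beta_0,b\rangle$. The function

$$r\sqrt{\xi^2+\|b-c_0\beta_0\|^2}-r^2/2+t\langle\beta_0,b\rangle$$

is strongly convex on the ball, and attains its minimum $\bar\Phi$ at $\bar b$. So for small $c>0$, the penalty

$$\lambda\|b\|_1-c\|b-\bar b\|^2-\kappa\|b_{S^c}\|_1/\sqrt s$$

has $\Psi\ge\bar\Phi-o_P(1)$. Applying Lemma 14 and Theorem 4 to this non-convex penalty gives, uniformly on $\mathcal B(k,R)$,

$$L(b)\ge\bar\Phi+c\|b-\bar b\|^2+\kappa\|b_{S^c}\|_1/\sqrt s-o_P(1).\tag{11}$$

*Case $\kappa>0$.* Let $\widehat b$ minimize $L$ on $\mathcal B(2s,R)$. By (11), $\|\widehat b-\bar b\|\to0$ in probability. Put

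$$z=\mathbb X^\top(\mathbf Y-\mathbb X\widehat b)/n,\qquad H=\{j\notin S:|z_j|\ge\lambda\}.$$

Stationarity gives $z_j=\lambda\operatorname{sign}(\widehat b_j)$ on the support of $\widehat b$. So $H$ contains all its false selections.

Choose $F\subset H$ with $|F|=\min(|H|,s)$, and add $\theta\operatorname{sign}(z_j)/\sqrt s$ to each coordinate in $F$. This raises $L$ by at most $C\theta^2|F|/s$. For small fixed $\theta$, the new vector lies in $\mathcal B(k,R)$, and (11) gives

$$(\kappa\theta-C\theta^2)|F|/s\le o_P(1).$$

Hence $|H|=o_P(s)$. In particular $\|\widehat b\|_0<2s$, so $\widehat b$ is optimal in every coordinate and is a LASSO solution.

All LASSO solutions have the same residual, so they are supported in $S\cup H$. They form a convex set, and (11) places all of them within $o_P(1)$ of $\bar b$. They therefore have $o_P(s)$ wrong signs on $S$ as well.

*Case $\kappa<0$.* Under (3), the residual at $\bar b$ is independent of the inactive columns, and its squared norm is $n(r^2+o_P(1))$. Its $s$ largest absolute inner products with these columns are thus at least $n(r\sqrt{2/\alpha}-o_P(1))/\sqrt s$.

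Move those coordinates by $\theta/\sqrt s$ with the matching signs. The objective changes by at most $\kappa\theta+C\theta^2+o_P(1)$. Taking $\theta$ small and applying Theorem 4, we get $L(\widehat\beta)\le\bar\Phi-c'$ under (1), with probability tending to one.

Suppose that $\widehat\beta$ has at most $\epsilon s$ false selections. By convexity, $L\le\bar\Phi+o_P(1)$ on the segment from $\bar b$ to $\widehat\beta$. On the part of this segment inside the ball, (11) gives

$$L(b)\ge\bar\Phi+c\|b-\bar b\|^2-|\kappa|R\sqrt\epsilon-o_P(1).$$

For small $\epsilon$, the segment therefore cannot reach the boundary of the ball. The last display then applies to $\widehat\beta$ and contradicts $L(\widehat\beta)\le\bar\Phi-c'$. $\square$

## Appendix E. Other Loss Functions

*Proof of Theorem 6.* Here $\Phi$ refers to the loss $\rho$, and $\chi$ is defined from $X$ and $\Sigma$. Put

$$\Lambda=\sup_{\|v\|\le1}n^{-1}\sum_i|X_i^\top v|.$$

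By (8), $\mathbb E\Lambda\le C$. Comparison with zero gives $\|\widehat\beta\|\le M^2\Lambda$. It is thus enough to prove the theorem with $P$ set to $\infty$ outside a ball of arbitrary fixed radius $R$.

Discretization as in (6) changes any minimum by at most $\epsilon(1+M\Lambda)$. We may therefore use Lemma 12 on arbitrary bounded sets.

**Step 1: a covering.** Apply Lemma 9 with $k=p$ and $E=\{0\}$. Rescale the nets for successive radii and accuracies, and take a slowly growing union. This gives a set $\mathcal D$ of $e^{o(n)}$ vectors in the unit ball with the following property. With $\|w\|_{\mathcal D}=\max_{a\in\mathcal D}|\langle a,w\rangle|$, uniformly on each ball of fixed radius $L$,

$$|\chi(u+w)-\chi(u)|\le C_L\|w\|_{\mathcal D}+o(1).\tag{12}$$

Run the procedure of Proposition 10 with the single set $\mathcal D$, and discretize the resulting subspaces. We obtain $\epsilon_n\to0$ and a set $\mathcal U$ of $e^{o(n)}$ bounded vectors such that the sets $u+\mathcal K_u$, $u\in\mathcal U$, cover the ball. Here

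$$\mathcal K_u=\{w:\ \|w\|\le C,\ \|w\|_{\mathcal D}\le\epsilon_n,\ |w^\top\Sigma u|\le\epsilon_n\}$$

is convex and symmetric. We discard cells that miss the ball.

Since $s\asymp n$, Hoeffding's inequality shows that for most sign patterns $\beta_0$ lies in every $\mathcal K_u$, provided $\epsilon_n\to0$ slowly enough. Let $G\sim\mathcal N(0,\Sigma)$ be independent of $X$. By (12), the joint laws of $X^\top u$ and $(X^\top w)_{w\in\mathcal K_u}$ are asymptotically those of $X^\top u$ and $(G^\top w)_{w\in\mathcal K_u}$, uniformly in $u$.

**Step 2: a lower bound on each cell.** Put $Y_i^*=f(G_i^\top\beta_0,\varepsilon_i)$. Lemma 12 and the continuity of the link give, uniformly in $u$,

$$\mathbb E\Phi(u+\mathcal K_u)=\mathbb E\min_{w\in\mathcal K_u}\Big\{\frac1n\sum_i\rho(Y_i^*,X_i^\top u+G_i^\top w)+P(u+w)\Big\}+o(1).$$

The minimum is convex in the offsets $X_i^\top u$. These are centered and independent of the other variables. By Jensen's inequality, the expectation on the right is at least

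$$m_u(\omega)=\mathbb E\min_{w\in\mathcal K_u}\Big\{\frac1n\sum_i\rho(Y_i^*,G_i^\top w)+P(u+w)\Big\}.$$

Since $P$ is even, the substitution $(G,w)\mapsto(-G,-w)$ shows that $m_u(-\omega)$ is the same expression with $P(-u+w)$ in place of $P(u+w)$. Let $w_+$ and $w_-$ be the two minimizers. The definition of $\mathcal K_u$ gives $\|2u+w_+-w_-\|^2\ge c\|u\|^2-o(1)$. Averaging the minimizers and using strong convexity, we get

$$\tfrac12\{m_u(\omega)+m_u(-\omega)\}\ge\mathbb E\Phi^*+c\|u\|^2-o(1).$$

Next, the condition on $\rho$ gives

$$|m_u(\omega)-m_u(\omega')|^2\le C\,\mathbb E\{f(G^\top\beta_0,\varepsilon)-f(G^\top\beta_0',\varepsilon)\}^2.$$

The right side tends to zero with the fraction of signs in which $\omega$ and $\omega'$ differ, uniformly in $n$. By concentration on the cube, $m_u$ deviates from its median by more than $\eta$ on a fraction at most $2e^{-c(\eta)s}$ of the sign patterns. A union bound gives $\max_u|m_u(\omega)-m_u(-\omega)|\to0$ for most patterns.

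Together with Lemma 11, this yields, simultaneously for all $u\in\mathcal U$,

$$\Phi(u+\mathcal K_u)\ge\mathbb E\Phi^*+c\|u\|^2-o_P(1).\tag{13}$$

The argument also applies to the Gaussian design, for which $\chi\equiv1$.

**Step 3: the coupling.** For the Gaussian design, (13) forces any cell containing $\widehat\beta^*$ to have $\|u\|=o_P(1)$. Hence $\|\widehat\beta^*\|_{\mathcal D}\to0$ in probability.

Let $\mathcal G=\{b:\|b\|\le R,\ \|b\|_{\mathcal D}\le\epsilon_n'\}$, where $\epsilon_n'\to0$ slowly. By (12) with $u=0$ and Lemmas 11 and 12, minima over $\mathcal G$ agree asymptotically for the two designs, with any penalty. Thus $\Phi\le\mathbb E\Phi^*+o_P(1)$. Now (13) gives $\|\widehat\beta\|_{\mathcal D}\to0$ in probability as well.

After slowing $\epsilon_n'$ if necessary, both estimators lie in $\mathcal G$ with probability tending to one. Compare the penalties $P$ and $P+\tau\psi$ on $\mathcal G$, as in (10). Strong convexity gives $\psi(\widehat\beta)-\mathbb E\psi(\widehat\beta^*)\to0$ in probability, for every sequence of 1-Lipschitz functions $\psi$. Kantorovich–Rubinstein duality completes the proof. $\square$
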